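# History Compression for Damped Trellis Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a recurrent model needs to imitate a trellis network of depth $D$. We consider damped networks, in which each layer averages its input with a bounded, weight-tied cell that is 1-Lipschitz in the maximum norm. On the one hand, about $D^{2/3}$ bits of state suffice at fixed width, accuracy, and vocabulary. On the other hand, we construct networks of width $O(\log D)$, over $O(D)$ symbols, for which every deterministic recurrent model needs that many bits to reach a fixed accuracy. If history is passed only between segments of $B\le D$ tokens, both bounds become $\min\{D^{2/3},D/\sqrt B\}$. For elementwise activations with $\ell_1$-normalized weights, the answer is $\sqrt D$ at every segment length. All rates hold up to polylogarithmic factors and concern memory rather than running time.

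## 1 Introduction

How much of its past must a deep sequence model keep? Bai, Kolter, and Koltun (2019a) introduced trellis networks and proved that they contain all truncated recurrent networks (RNNs). This led them to *history repackaging*: cut the input into segments, and pass only the top hidden vector from each segment to the next. They proposed the same step for dense trellis networks, which their equivalence with RNNs does not cover. The straightforward exact method passes one vector for each of the $D$ layers.

In this paper, we ask how far repackaging can be taken with a guarantee on the outputs. For segments of one token, this asks for a converse to the theorem of Bai et al.: how large must an RNN be to approximate a given trellis network?

An unrestricted trellis network can be a delay line, whose history cannot be compressed. We therefore consider networks that are damped and nonexpansive. We assume no strict contraction, so the output may depend strongly on tokens $\Omega(D)$ steps back.

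At fixed width and accuracy, the history of such a network at any single boundary can be summarized in about $\sqrt D$ bits. Yet a recurrent model must summarize at every boundary, and its errors can add up. We show that this raises the exponent to $2/3$. The upper bound replaces the hidden states by an envelope that can be taken repeatedly without accumulating error. The lower bound uses a network of logarithmic width that turns many tiny losses of information into one error of constant size. Its cell takes maxima and minima of channels. For elementwise cells, a different argument brings the exponent back to $1/2$.

## 2 Background

Caching every layer is the standard way to run a temporal convolutional network online (Paine et al., 2016). Deep equilibrium models pass only a fixed point between segments (Bai et al., 2019b), and Geiping et al. (2025) share caches across recurrent depth empirically. Miller and Hardt (2019) approximate contractive RNNs by feed-forward networks, which is the opposite direction to ours. Maximum-norm constraints and damped iterations are used in implicit networks by El Ghaoui et al. (2021) and Jafarpour et al. (2021).

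The closest quantitative results we know concern linear filters. Their approximation by recurrences is governed by Hankel singular values (Glover, 1984), and François et al. (2025) treat the delay filter. We know of no earlier sublinear bound for nonlinear trellis networks without strict contraction.

Our upper bounds start from the convergence rate of damped iterations (Baillon and Bruck, 1996; Cominetti et al., 2014). The envelope is an inf-convolution, as used for viscosity solutions (Crandall et al., 1992). We also use the standard ways of encoding concave functions (Bronshtein, 1976) and analytic functions (Kolmogorov and Tikhomirov, 1959). Our lower bound maintains two indistinguishable streams with a growing gap, a strategy used for quantile summaries by Cormode and Veselý (2020).

## 3 History and Damped Trellis Networks

**Notation.** Tokens $x_t$ belong to a finite vocabulary $\Sigma$ with $|\Sigma|\ge2$, and $x_0$ is a padding symbol. We write $\|\cdot\|$ for the maximum norm, $\operatorname{clip}$ for truncation to $[-1,1]$, and $\mathrm{Bin}(j)$ for the number of heads in $j$ fair tosses. The width is $q$, the depth is $D\ge2$, and $0<\varepsilon\le1/2$. The notation $\tilde O$ hides powers of $\log(qD/\varepsilon)$.

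**A damped trellis network.** Starting from $z_t^{(0)}=z_0^{(j)}=0\in\mathbb R^q$, let

$$z_t^{(j+1)}=G_t\big(z_{t-1}^{(j)},z_t^{(j)}\big),\qquad G_t(z',z)=\tfrac12z+\tfrac12F(z',z;x_{t-1},x_t).\tag{1}$$

The cell $F$ takes values in $[-1,1]^q$ and is 1-Lipschitz in $(z',z)\in\mathbb R^{2q}$. It may depend on the tokens in any way. The output at time $t$ is $z_t^{(D)}$.

The network is *elementwise* if $F=\phi(W[z';z]+\beta(x_{t-1},x_t))$, where $\phi:\mathbb R\to[-1,1]$ is 1-Lipschitz and every row of $W$ has $\ell_1$ norm at most one.

We call $j\mapsto z_t^{(j)}$ a *column* and $t\mapsto z_t^{(j)}$ a *row*. For a fixed input, let $T$ be the nonexpansive map that takes each row to the next.

**Definition 1.** A *repackaging scheme* with segment length $B$ keeps a summary of $m$ bits. The outputs on a segment and the next summary are arbitrary functions of the current summary and the $B$ tokens of that segment. For a network $\tau$, let $\mathrm{mem}(\tau,\varepsilon,B)$ be the least $m$ for which some scheme approximates every $z_t^{(D)}$ within $\varepsilon$, on every input.

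The case $B=1$ includes every deterministic RNN with an $m$-bit state.

**Slow change in depth.** Cominetti et al. (2014) prove the following. If $\mathcal N$ is a nonexpansive self-map of a convex set $C$ in a normed space, and $y_{j+1}=(1-\alpha)y_j+\alpha\mathcal Ny_j$ with $y_0\in C$, then

$$\|y_j-\mathcal Ny_j\|\le\operatorname{diam}(C)/\sqrt{\pi j\alpha(1-\alpha)}.$$

For any row $b$ with $\|b\|\le2$, this gives

$$\|T^{j+1}b-T^jb\|\le4/\sqrt{j+1}\qquad(j\ge0).\tag{2}$$

Continuing (1) beyond depth $D$ and summing, we obtain

$$\|z_t^{(i)}-z_t^{(j)}\|\le8|\sqrt i-\sqrt j|\le8|i-j|/\sqrt j\qquad(i\ge0,\ j\ge1).\tag{3}$$

**Finite horizon.** The output at time $t$ depends only on $x_{t-D},\dots,x_t$. For upper bounds it therefore suffices to handle inputs of length $2D$. We can start a fresh copy of the scheme every $D$ tokens, keep two copies and a counter, and answer from the older copy.

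**The diffusion cell.** Suppose tokens are vectors in $[-\frac12,\frac12]^q$, with $x_t=0$ for $t\le0$, and let $F=\operatorname{clip}(z'+x_t-x_{t-1})$. Induction shows that the clipping is inactive and that

$$z_t^{(j)}=x_t-\mathbb E\,x_{t-\mathrm{Bin}(j)}.\tag{4}$$

**Lemma 1.** *With $\Sigma=\{0\}\cup\{\pm\frac12\}^q$, this elementwise network has $\mathrm{mem}(\tau,\frac14,B)=\Omega(q\sqrt D)$ for every $B$ and all large $D$.*

*Proof.* Place $\Theta(\sqrt D)$ constant blocks of length $2\lceil2\sqrt D\rceil+3$, with values in $\{\pm\frac12\}^q$, in the last $D/4$ positions before a boundary. Set all other tokens to zero. Consider the output $\lfloor D/2\rfloor$ steps after the center of a block. By Chebyshev's inequality, (4) gives that block weight at least $0.9$. Any two fillings therefore produce outputs that differ by at least $0.8$ after the boundary, so they need different summaries. ∎

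## 4 Damped TrellisNet and RNN

In this section, we give a scheme for arbitrary cells (Section 4.1), show that its dependence on $D$ and $B$ is optimal up to logarithms (Section 4.2), and improve it for elementwise cells (Section 4.3).

### 4.1 Repackaging with Envelopes

**Theorem 1.** *For every damped trellis network $\tau$ and every $1\le B\le D$,*

$$\mathrm{mem}(\tau,\varepsilon,B)\le\tilde O\left(\min\left\{\Big(\frac{qD}{\varepsilon}\Big)^{2/3},\ \frac{qD}{\varepsilon\sqrt B}\right\}\right)\log|\Sigma|.$$

The proof uses weight tying directly. A solution of (1) remains a solution when shifted in depth, so we can compare the approximation with many shifts at once.

*Proof of Theorem 1.* We first prove the second bound. Divide the layers into stages $[N,N']$, where $N=1,2,4,\dots$ and $N'=\min(2N,D)$. Set

$$\gamma=\frac{\varepsilon}{2\log_2(2D)},\qquad \kappa=\frac{\gamma B}{3D}.$$

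Each stage receives a row $b$ with $\|b-z^{(N)}\|\le\eta_0$ and computes

$$g_t(N)=b_t,\qquad g_t(j+1)=G_t(g_{t-1}(j),g_t(j)),\qquad g_0=0.$$

It passes $g_t(N')$ to the next stage. The first stage receives $z_t^{(1)}$, which is computed exactly from two tokens.

**An invariant.** Let $s=8/\sqrt N$, $c=s^2/\gamma$, and $\rho_k=\gamma+ck^2\ge s|k|$. For $\eta\ge\eta_0$, consider the condition

$$\|g_t(j)-z_t^{(j+k)}\|\le\eta+\rho_k\qquad(N\le j\le N',\ |k|\le N).\tag{5}$$

It holds for $t=0$, and by (3) it always holds at $j=N$. Since $G_t$ is nonexpansive and does not depend on $j$, induction on $j$ carries it from $t-1$ to $t$.

**The envelope.** At a segment boundary, treat each channel separately. Replace $g_t$ by the least function $\hat g\ge g_t$ on $[N,N']$ for which $\hat g(j)-cj^2$ is concave. We claim that this preserves (5) with the *same* $\eta$.

The lower bounds in (5) survive because $\hat g\ge g_t$. The upper bounds say that $g_t\le U$, where

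$$U(j)=\eta+\min_{|k|\le N}\big(z_t^{(j+k)}+\rho_k\big)=\eta+\gamma+\inf_{i\ge0}\big(z_t^{(i)}+c(i-j)^2\big).$$

The second equality holds because, by (3), a term with $|i-j|>N$ is no smaller than the term $i=j$. Thus $U(j)-cj^2$ is an infimum of affine functions, and is concave. Hence $\hat g\le U$, which proves the claim.

We store $\hat g$ to accuracy $\kappa$, increasing $\eta$ by $\kappa$. There are at most $3D/B$ boundaries among $2D$ tokens. Taking $k=0$ in (5), each stage therefore adds at most $2\gamma$ to the error, and the total is at most $\varepsilon$.

**The number of bits.** Since $|\hat g|\le2$, the successive increments of the concave function $\hat g(j)-cj^2$ drop by at most $8+2cN=O(1/\gamma)$ in total. Split the stage greedily into maximal intervals on which the length times the drop is at most $\kappa/2$. On each interval, the chord has error at most $\kappa/2$.

Extending any interval but the last by one step makes this product exceed $\kappa/2$. The extended intervals have total length at most $2N$ and total drop $O(1/\gamma)$. By Cauchy–Schwarz, their number is

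$$O\big(1+\sqrt{N/(\gamma\kappa)}\big)=O\big(D/(\gamma\sqrt B)\big).$$

Each endpoint and its rounded value take $O(\log(D/\varepsilon))$ bits. Summing over channels and stages, and storing the last token, proves the second bound.

For the first bound, let $B_*=\lceil(qD/\varepsilon)^{2/3}\rceil$. If $B_*\ge D$, store the last $D$ tokens. Otherwise run the scheme above with segment length $B_*$, and keep the tokens of its unfinished segment in the summary. ∎

### 4.2 A Network That Needs the Larger Summary

**Theorem 2.** *There are absolute constants $\varepsilon_*,c_*>0$ with the following property. For all sufficiently large $D$ and every $1\le B\le D$, some damped trellis network $\tau$ of width $O(\log D)$, with $|\Sigma|=O(D)$, has*

$$\mathrm{mem}(\tau,\varepsilon_*,B)\ge c_*\,\frac{\min\{D^{2/3},\,D/\sqrt B\}}{\log^2D}.$$

One channel will carry a wave along the depth axis. We address points of the wave by their period and their *slope*, so that raising the whole wave does not change the addresses. In each round the input writes one set of addresses and queries another, and the wave rises slightly on their intersection.

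*Proof of Theorem 2.* If $B>D/\log^4D$, use Lemma 1 with $q=1$. Assume otherwise.

**Parameters.** We will fix a large constant $C_0$ and then a small constant $c_0\le1/8$. Set

$$\ell=2\big\lceil\max(D^{1/3},\sqrt B)\log^{3/2}D\big\rceil,\quad K=\lfloor D/\ell^2\rfloor,\quad\delta=c_0/K,$$

$$\Lambda=4\lceil C_0\sqrt D\rceil,\quad R=\frac{\pi\ell}{16\Lambda},\quad n_1=\Big\lfloor\frac D{4\Lambda}\Big\rfloor,\quad n_2=\Big\lfloor\frac R{8\delta}\Big\rfloor.$$

The *windows* are $\Omega_w=[w\Lambda,(w+1)\Lambda]$ for $0\le w<n_1$. The *levels* are $v_i=R/2+(2i-1)\delta$ for $1\le i\le n_2$. An *address* is a pair $\nu=(w,i)$. Since $\ell=o(\sqrt D)$, we have $\delta=\Theta(\ell^2/D)$, and there are $n=n_1n_2=\Theta(D/\ell)$ addresses. We show that $n/10$ bits do not suffice.

**Tokens as operators.** Extend columns by zero to negative depths, and write $\Delta g(j)=g(j+1)-g(j)$. Let $Q_hg(j)=\mathbb E\,g(j-X)$, where $X$ is geometric on $\{1,2,\dots\}$ with mean $h\ge2$.

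The cell $F=(1-2/h)z+(2/h)z'$ applies $Q_h$ to the previous column. Each channel may use its own $h$ and read any channel of $z'$. A nonexpansive cell $F=\psi(z')$ with $\psi(0)=0$ applies $\psi$ at every depth and then applies $P=Q_2$. We call the case $\psi=\mathrm{id}$ a *pass*. All cells are clipped, but the clipping will be inactive.

Put $A=Q_\ell$, $A'=Q_{2\ell}$, and $A_\pm=(A\pm A')/2$. These operators commute. From $(1+h\Delta)Q_h=1$ we get

$$\ell\Delta AA'=2A_-.\tag{6}$$

**The prefix.** The channels are $a,b,c,d$ and $p_1,\dots,p_r$, where $r=\lceil\log_2n_1\rceil$. Give the windows distinct codes $s_w\in\{\pm1\}^r$. For $y\in\Omega_w$, define

$$H(y)=\tfrac18\sin^2(\pi y/\Lambda),\qquad H_m(y)=\tfrac12s_{w,m}\min\{1,20\operatorname{dist}(y,\Lambda\mathbb Z)/\Lambda\}.$$

Set these functions to zero outside the windows.

We begin with diffusion tokens that end at a boundary $t_0$. In channel $d$ take $x_{t_0-i}=-H(2i)$, and in channel $p_m$ take $-H_m(2i)$. This needs $O(D)$ symbols. By (4), channel $d$ then holds

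$$f_0(j)=\mathbb E\,H(2\mathrm{Bin}(j))\qquad(j\ge0),$$

and $p_m$ holds the same expression with $H_m$. The function $H'$ is $O(\Lambda^{-2})$-Lipschitz, and each $H_m$ is $O(\Lambda^{-1})$-Lipschitz. Conditioning on the last tosses gives $\|\Delta^2f_0\|=O(\Lambda^{-2})$ and, for $j\le D$,

$$|\Delta f_0(j)-H'(j)|=O(\sqrt D/\Lambda^2),\qquad |p_m(j)-H_m(j)|=O(\sqrt D/\Lambda).\tag{7}$$

**A round.** Write $u=(a+b)/2$ and $v=(a-b)/2$. For $\nu=(w,i)$, define the nonexpansive function

$$\theta_\nu=\min\Big\{\min_m s_{w,m}p_m,\ a-v_i+\delta,\ b+v_i+\delta\Big\}.$$

The minimum of its last two entries is $u+\delta-|v-v_i|$. A round with address sets $I,J$ consists of the following tokens.

1. Two tokens apply $A$ and then $A'$ to all channels.
2. One token puts $Ad$ in $a$ and $A'd$ in $b$, and applies $Q_{3\ell/2}$ to the other channels.
3. One token uses the map $c,d\leftarrow u$.
4. For each address $\nu$, one token uses $c\leftarrow\max(c,\theta_\nu)$ if $\nu\in I$, and passes otherwise.
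5. For each address $\nu$, one token uses $d\leftarrow\max(d,\min(c,\theta_\nu))$ if $\nu\in J$, and passes otherwise.

The maps in steps 3–5 fix zero and leave the unnamed channels unchanged. After each of steps 4 and 5, we pass until the next segment boundary. Every round then has the same length $N=O(n+B)=O(\ell^2/\log^3D)$.

We run $K$ rounds. Their delays have total mean $o(D)$ and total variance $O(D)$.

After step 3, both $c-u$ and $d-u$ stay in $[0,\delta]$. So the column in channel $d$ satisfies, from round to round,

$$f_{k+1}=Sf_k+\omega_k,\qquad S=P^{N-3}AA'A_+,\qquad0\le\omega_k\le\delta.$$

Depths above $D$ never influence smaller depths. For the analysis we set $\omega_k(j)=0$ for $j>D$ and use this recursion on all of $\mathbb Z$. Write

$$f_k=S^kf_0+e_k,\qquad e_k=\sum_{k'<k}S^{k-1-k'}\omega_{k'}.$$

**Estimates for all choices of the sets.** After step 3 of round $k$, equation (6) gives, for some $t\ge1$,

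$$v=P^tAA'A_-f_k=\tfrac\ell2P^t(AA')^2\Delta f_k,\qquad\Delta v=\tfrac2\ell P^tA_-^2f_k.\tag{8}$$

Expand $A_-A_+^k$ in monomials of $A$ and $A'$. The absolute values of the coefficients sum to $2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}$. Therefore

$$\|A_-S^k\|\le(k+1)^{-1/2},\qquad\|A_-^2S^k\|\le2/(k+1).$$

Thus $e_k$ contributes at most $2\delta\sqrt K$ to $v$, and $O(\delta\log D/\ell)$ to $\Delta v$. The term $S^kf_0$ contributes $O(\ell/\Lambda^2)=O(\delta/\ell)$ to $\Delta v$. Hence

$$\|\Delta v\|\le\lambda,\qquad\text{where }\lambda=O(\delta\log D/\ell)\text{ and }\lambda\sqrt N=o(\delta).\tag{9}$$

We now use the moving coordinate $y=j-\mu$, where the integer $\mu$ is the mean delay applied to the channels $p_m$ since the prefix. Equations (7) and (8), with the variance bound, give for $j\le D$

$$|p_m-H_m(y)|\le\tfrac18,\qquad|v-\tfrac\ell2H'(y)|\le\tfrac R8.\tag{10}$$

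Indeed, the first error is $O(1/C_0)$ and the second is $R\cdot O(1/C_0+c_0C_0)$, with absolute implied constants. This fixes $C_0$ and $c_0$. Note that $\frac\ell2H'(y)=R\sin(2\pi y/\Lambda)$ on the windows.

We also need a version of (9) without the logarithm. At each Fourier frequency, the parallelogram law gives $|\hat A_-|^2\le1-|\hat A_+|^2$, and $|\hat S|\le|\hat A_+|$. So $\sum_{k\ge0}|\hat A_-|^2|\hat S|^k\le2$. Young's inequality in $k$ and Parseval's identity yield

$$\sum_{k<K}\|A_-^2e_k\|_2^2\le4\sum_{k<K}\|\omega_k\|_2^2\le4KD\delta^2.$$

Let $\bar v$ denote $v$ just after step 3. By (8), in at least half of the rounds,

$$\sum_{0\le y\le n_1\Lambda}|\Delta\bar v(y)|^2=O(D\delta^2/\ell^2).\tag{11}$$

**A round computes an intersection.** For $\nu=(w,i)$, let

$$\beta_\nu(y)=\mathbf 1[y\in\Omega_w]\,\big(\delta-|\bar v(y)-v_i|\big)_+.$$

By (10), this vanishes at the ends of each window. So the $\beta_\nu$ are $\lambda$-Lipschitz, and at most one is positive at any point.

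If $|v-v_i|<\delta$, then (10) places $y$ in a window with $\sin(2\pi y/\Lambda)\ge3/8$. Thus $y$ is at least $\Lambda/20$ from the ends of that window. The gate $\min_ms_{w,m}p_m$ is then at least $3/8$ for that window and at most $-3/8$ for all others. Since $0\le u\le3/8-\delta$, it follows that

$$(\theta_\nu-u)_+=\mathbf 1[y\in\Omega_w](\delta-|v-v_i|)_+=\beta_\nu+o(\delta)$$

throughout steps 4 and 5. The last equality uses (9), because in the coordinate $y$ the operator $P$ averages over a mean-zero step of variance two.

Consider any recursion $h_t=P\max(h_{t-1},g_t)$ with $h_0=0$ and $g_t\ge0$. If $Y_i$ is the random walk with these steps, then

$$\max_{i\le t}\mathbb E\,g_i(y-Y_{t-i+1})\le h_t(y)\le\mathbb E\max_{i\le t}g_i(y-Y_{t-i+1}).$$

Doob's inequality gives $\mathbb E\max_{i\le N}|Y_i|=O(\sqrt N)$. So if $t\le N$ and each $g_i$ is within $o(\delta)$ of a $\lambda$-Lipschitz function, then $h_t$ is within $o(\delta)$ of the maximum of those functions.

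Apply this first to $c-u$. It equals $\sum_{\nu\in I}\beta_\nu+o(\delta)$ throughout step 5. Then apply it to $d-u$, whose nonzero inputs are $\min(c-u,(\theta_\nu-u)_+)$ for $\nu\in J$. We obtain, uniformly over rounds and depths $j\le D$,

$$\omega_k=\sum_{\nu\in I\cap J}\beta_\nu+o(\delta).\tag{12}$$

**Two inputs with the same summaries.** Suppose a scheme uses at most $n/10$ bits. We build inputs 0 and 1 round by round, keeping their summaries equal.

In a given round, at least $2^{0.9n}$ sets $I$ lead to the same summary at the boundary after step 4. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ elements. So two of these sets satisfy $|I^1\setminus I^0|\ge n/8$. Input 0 writes $I^0$, input 1 writes $I^1$, and both query $J=I^1\setminus I^0$. Their summaries agree at the end of the round.

On input 0, equation (12) gives $\|e_K\|\le K\cdot o(\delta)=o(1)$.

On input 1, consider a round that satisfies (11). By (9) and (10), within every window $\bar v$ climbs from at most $R/8$ to at least $7R/8$ in steps of size $o(\delta)$. So the disjoint sets $E_\nu=\{y:\beta_\nu(y)\ge\delta/2\}$ satisfy $\sum_{y\in E_\nu}|\Delta\bar v(y)|\ge\delta/2$. Cauchy–Schwarz and (11) give

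$$\Big|\bigcup_{\nu\in J}E_\nu\Big|\ge\frac{(n\delta/16)^2}{O(D\delta^2/\ell^2)}=\Omega(D).$$

By (12), $\omega_k\ge\delta/4$ at $\Omega(D)$ depths below $D/2$. The remaining delays have mean $o(D)$, so at least half of this mass stays below depth $D$. Summing over these rounds gives

$$\sum_{j<D}e_K(j)=\Omega(K\delta D)=\Omega(D).$$

Finally, append at least $D$ passes to both inputs, ending at a boundary. The kernel of $\sum_{t\ge1}P^t$ equals $1/2$ at every positive lag, so on input 1

$$\sum_{t=1}^D(P^te_K)(D)=\tfrac12\sum_{j<D}e_K(j)=\Omega(D).$$

The term $S^Kf_0$ is common to both inputs. Hence, at some pass, their outputs in channel $d$ differ by at least an absolute constant. The scheme gives the same answer on both, so its error is at least half that constant. ∎

### 4.3 Elementwise Activations

**Theorem 3.** *For every elementwise damped trellis network $\tau$ and every $B\ge1$,*

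$$\mathrm{mem}(\tau,\varepsilon,B)\le\tilde O(q\sqrt D/\varepsilon)+O(\log|\Sigma|).$$

By Lemma 1, the term $q\sqrt D$ is optimal up to logarithms. The proof makes the columns analytic in depth, so that they can be stored very accurately at little cost.

*Proof of Theorem 3.* It suffices to take $B=1$.

**Smoothing the activation.** Let $\sigma=\varepsilon/(4\ln(8D/\varepsilon))$. Let $\xi$ have density $k(\xi)=\operatorname{sech}(\xi/\sigma)/(\pi\sigma)$, and put $\tilde\phi=\phi*k$. The function $e\mapsto\mathbb E|e-\xi|$ is even and convex. So whenever $|u-v|\le\eta$ and $\eta\ge\varepsilon/4$,

$$|\tilde\phi(u)-\phi(v)|\le\mathbb E|\eta-\xi|\le\eta+2\sigma e^{-\eta/\sigma}\le\eta+\frac\varepsilon{4D}.$$

By induction on depth, replacing $\phi$ by $\tilde\phi$ changes the outputs by at most $\varepsilon/2$. We make this replacement.

On the strip $|\operatorname{Im}w|<\pi\sigma/2$, the kernel $k$ is holomorphic, has positive real part, and integrates to one along horizontal lines. Hence $|\operatorname{Re}\tilde\phi'|\le1$ there, and $|\operatorname{Im}\tilde\phi(w)|\le|\operatorname{Im}w|$. Consequently

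$$\|\operatorname{Im}G_t(z',z)\|\le\|\operatorname{Im}(z',z)\|\quad\text{whenever the right side is at most }\sigma.\tag{13}$$

**Stages.** Let $\gamma=c\sigma/\log(2D)$ for a small absolute constant $c$, and let $\kappa=\gamma/D^2$. Let $N_0$ be the least power of two above $256/\gamma^2$. Store the first $\min(D,N_0)$ layers directly, rounding to accuracy $\kappa$ after each token. This costs $\tilde O(q\sqrt{DN_0})=\tilde O(q\sqrt D/\varepsilon)$ bits and incurs error at most $2D\kappa$.

Divide the remaining layers into stages $[N,N']$ as before. Suppose a stage receives a row $b$ such that $r=Tb-b$ satisfies

$$\|r\|\le s:=16/\sqrt N.\tag{14}$$

By (2), this holds for the first stage. Put $R=\gamma/s\ge1$ and $\chi(\zeta)=1/(1+e^{-\zeta/R})$. With $e_0=0$, consider

$$e_t(\zeta+1)=G_t\big(b_{t-1}+e_{t-1}(\zeta),\,b_t+e_t(\zeta)\big)-G_t(b_{t-1},b_t)+\chi(\zeta)r_t.\tag{15}$$

If $\chi$ were the step function $\mathbf 1[j\ge0]$, the solution on the integers that vanishes at $-\infty$ would be $T^jb-b$ for $j\ge0$. By nonexpansiveness, using $\chi$ changes it by at most $s\sum_j|\chi(j)-\mathbf 1[j\ge0]|=O(\gamma)$.

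**An invariant class.** Let $\mathcal H$ consist of the holomorphic maps $e:\{|\operatorname{Im}\zeta|<R\}\to\mathbb C^q$ that are real on $\mathbb R$ and satisfy

$$\|e(y)\|\le s\sum_{i\ge1}\chi(y-i)\quad(y\in\mathbb R),\qquad\|\operatorname{Im}e(\zeta)\|\le s\sum_{i\ge1}|\operatorname{Im}\chi(\zeta-i)|.$$

The last bound is $O(sR)$, which is at most $\sigma$ for small $c$. The class is convex, and is compact by Montel's theorem. Given $e_{t-1}\in\mathcal H$, regard the right side of (15), evaluated at $\zeta-1$, as an operator on $e_t$. Nonexpansiveness and (13) show that it is a continuous self-map of $\mathcal H$. The Schauder–Tychonoff theorem gives a solution $e_t\in\mathcal H$.

Members of $\mathcal H$ are smaller than $\kappa/2$ to the left of $-O(R\log(1/\kappa))$. Cover the rest of $(-\infty,N]$ by intervals of length $R/2$. On each, the bound on the imaginary part makes the Taylor series converge geometrically. So $O(\log(1/\kappa))$ coefficients of $O(\log(D/\kappa))$ bits describe each channel. Thus $\mathcal H$ contains a $\kappa$-net, for the maximum norm on $(-\infty,N]$, indexed by $\tilde O(qN/R)=\tilde O(q\sqrt N/\varepsilon)$ bits.

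**The scheme.** Store the last token and one net point per stage. On a new token, each stage solves (15), rounds to a net point $\tilde e_t$, and passes on $b'_t=b_t+\tilde e_t(N'-N)$. The values $b_{t-1}$ are determined by the stored data.

By nonexpansiveness, $\tilde e$ stays within $2D\kappa$ of the unrounded solution $e$ of (15). So each stage adds $O(\gamma)$ error, and the total is at most $\varepsilon/2$.

It remains to check (14) for the next stage, in which case $N'=2N$. The row $b''=b+e(N/2)$ has norm at most two, and

$$\|b'-T^{N/2}b''\|\le2D\kappa+s\sum_{j\ge N/2}(1-\chi(j))\le1/\sqrt N.$$

By (2), $\|Tb'-b'\|\le4/\sqrt{N/2}+2/\sqrt N\le16/\sqrt{2N}$, as required. ∎

## 5 Ablations

Damping, the Lipschitz bound, and weight tying are each needed for Theorem 1. The following examples have width one, token values $\pm\frac14$, and $\varepsilon=\frac18$. In each, distinct values before a boundary force distinct summaries, as in Lemma 1.

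**Damping.** Without the averaging in (1), the diffusion cell outputs $x_t-x_{t-D}$. This requires $D$ bits.

**The Lipschitz bound.** With the 3-Lipschitz cell $F=\operatorname{clip}(2(z'+x_t-x_{t-1})-z)$, equation (1) produces the same output.

**Weight tying.** Let tokens also carry the parity of their position. Divide the layers into phases $k=1,2,\dots$ of length $\lceil2\log_2D\rceil$. In phase $k$, positions $t\equiv k\pmod2$ use the diffusion cell, and the others use $F=\operatorname{clip}(z)$. Leftover layers use $\operatorname{clip}(z)$ everywhere. Each active position copies $x_{t-1}-z_{t-1}$ into $x_t-z_t$, with error at most $D^{-2}$. The values at even positions thus move one place per phase, which requires $\Omega(D/\log D)$ bits.

## 6 Discussion

For damped trellis networks, we determined how the worst-case size of a repackaged history depends on depth and segment length, up to logarithms. A single top-layer vector of fixed precision is too little, and all $D$ layers are far more than is needed. Weight tying, which Bai et al. motivated by regularization and model size, also makes the history compressible.

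The results have limits. They do not cover the LSTM-gated or dilated networks in the experiments of Bai et al. Our schemes save memory, and we make no claim about their speed. Theorem 2 concerns deterministic schemes with finitely many states, and it uses logarithmic width and a growing vocabulary. It remains open whether the exponent $2/3$ persists at constant width or with randomization, and whether the dependence on $\varepsilon$ in Theorems 1 and 3 is optimal.
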